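# Short Lists Replace Labels in Best-of-N Sampling for Verifiable Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Best-of-N sampling with an imperfect reward model can fail badly unless the number of candidates is tuned to the problem, and tuning normally requires correctness labels. We study what can be achieved from the scores alone. Suppose that the scores of incorrect responses follow an unknown member of a $d$-parameter exponential family, while the scores of correct responses are arbitrary. The two classes are then not identifiable. Nevertheless, we construct a label-free selector that returns $d+2$ responses and fails essentially no more often than oracle-tuned Best-of-N, with a budget nearly linear in the oracle's. The guarantee holds at finite $N$, uniformly over instances, and $d+2$ cannot be reduced in general. For Gaussian incorrect scores, four responses therefore match the oracle in every phase, including reward hacking. Two responses already give vanishing error whenever the oracle's error vanishes, whereas every one-response rule, including every early stopping rule, can be forced to have error close to $1/2$. Under log-concavity alone, no fixed number of responses suffices.

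## 1 Introduction

Large language models (LLMs) solve many more problems when they are sampled repeatedly (Brown et al., 2024). Best-of-N (BoN) sampling exploits this by scoring several responses with a reward model and returning the top one. With an imperfect reward model, accuracy can rise and then fall as candidates are added, a phenomenon known as reward hacking (Gao et al., 2023).

Yano et al. (2026) explain this behavior as a competition between the score tails of correct and incorrect responses. For Gaussian scores, hacking occurs when incorrect responses have the smaller mean and the larger variance. Their analysis raises the question of whether the best point of the accuracy curve can be reached on a new problem without labels. They propose fitting a two-component Gaussian mixture to the scores and stopping where the fitted tails cross, and they evaluate this rule empirically. They leave open non-Gaussian scores, incorrect responses with the larger mean, and identification of the regime at finite $n$.

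We show that the regime cannot in general be identified, and that it does not have to be. Two problems can have exactly the same score distribution although BoN converges to accuracy $0$ on one and $1$ on the other. No single response is reliable for both. The situation changes when a few responses may be submitted, as in programming contests (Li et al., 2022). One short list can be nearly optimal for *all* explanations of the scores at once, and its length depends only on the number of parameters of the incorrect class.

The reason is geometric. The negative log-probability that a response is incorrect is an unknown *nonnegative linear* function of $d+2$ label-free features. A maximum-volume set of responses controls every such function. Most of our technical work turns this observation into a finite-sample guarantee with no regularity assumption on the correct class.

We make the following contributions.

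- We prove that $d+2$ responses chosen without labels match an oracle-tuned selector, for every exponential family and every correct-score distribution (Theorem 1).
- We deduce that the oracle's scaling law is attained without knowledge of the phase (Corollary 1).
- For Gaussian incorrect scores, we give an explicit two-response rule whose error vanishes with the oracle's (Theorem 2).
- We prove that both list sizes are optimal, and that log-concavity cannot replace the parametric assumption (Theorem 3).

## 2 Label-Free Selection in Verifiable Problems

### 2.1 Setting

Fix a problem $x$ with a set $Y^\star$ of correct responses. An LLM generates i.i.d. responses $y_1,y_2,\dots$, each correct with probability $p\in(0,1)$. Response $y_i$ receives a score $z_i=r(x,y_i)$ in a measurable space $\mathcal Z$. Usually $\mathcal Z=\mathbb R$, but $z_i$ may also collect the outputs of several reward models. Let $F_c$ and $F_w$ be the score distributions of correct and incorrect responses, and put

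$$W:=(1-p)F_w,\qquad P:=pF_c+W .$$

A *label-free $k$-selector* sees only $z_1,\dots,z_N$, may randomize, and returns at most $k$ of the responses. Its error $\mathrm{Err}$ is the probability that none of them is correct. BoN with any score-based early stopping rule is a label-free $1$-selector.

**Assumption 1 (Incorrect scores).** A $\sigma$-finite measure $\nu$ and a statistic $T:\mathcal Z\to\mathbb R^d$ are known. Write $\phi=(1,T)$ and $W_\theta(A)=\int_A e^{\langle\theta,\phi\rangle}d\nu$. For some unknown $\theta^\star\in\mathbb R^{d+1}$ and $\Lambda\ge1$,

$$W_{\theta^\star}\le W\le\Lambda W_{\theta^\star}.$$

The case $\Lambda=1$ says that $F_w$ belongs to the exponential family, and $\Lambda>1$ allows misspecification. Nothing is assumed about $F_c$, $p$, the order of the class means, or the size of $\theta^\star$. Gaussian, gamma, Pareto and beta families with fixed supports are covered, so all three extreme value domains occur.

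### 2.2 Reduction to Score Regions

Let $\mathcal A$ be a class of score regions that contains $\mathcal Z$ and has VC dimension at most $v\ge1$. We impose the usual measurability conventions of VC theory. Our benchmark is

$$\varepsilon_m:=\inf\left\{\frac{W(A)}{P(A)}:\ A\in\mathcal A,\ P(A)\ge\frac1m\right\}.$$

This is the error of an oracle that knows $(p,F_c,F_w)$, chooses a region, and samples until it hits that region, with expected budget at most $m$. It also controls tuned BoN. Let $S_n^\rho$ be the accuracy of BoN with $n$ candidates ranked by $\rho(z)$, and write $S_n$ when $\rho(z)=z$.

**Lemma 1 (Reduction to score regions).** *Suppose that $\rho(z)$ has a continuous distribution under $P$ and that every set $\{\rho>t\}$ belongs to $\mathcal A$. Then, for $n\le m$,*

$$\Big(1-\frac{n^2}{2m^2}\Big)\varepsilon_m\le1-S_n^\rho .$$

Appendix A.1 contains the proof. It therefore suffices to compete with $\varepsilon_m$.

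## 3 Hedging the Tail Competition

### 3.1 Known Score Distribution

We first show the mechanism when $P$ is known but its decomposition into the two classes is not.

**Lemma 2 (Maximum-volume selection).** *Suppose that $\Lambda=1$ and that $P$ has a known density $f$ with respect to $\nu$. Put $\psi(z)=(\log f(z),1,T(z))\in\mathbb R^{d+2}$. Among $\psi(z_1),\dots,\psi(z_N)$, choose a basis $\{\psi(z_i)\}_{i\in I}$ of their span with maximum volume. Then $|I|\le d+2$ and, almost surely,*

$$\Pr(y_i\notin Y^\star\text{ for all }i\in I\mid z_1,\dots,z_N)\le\min_{j\le N}\Pr(y_j\notin Y^\star\mid z_j).$$

*Proof.* Given the scores, the labels are independent, and $y_j$ is incorrect with probability $e^{-g(z_j)}$, where $g=\log f-\langle\theta^\star,\phi\rangle$. The function $g$ is nonnegative and linear in $\psi$. Write $\psi(z_j)=\sum_{i\in I}\lambda_i\psi(z_i)$. Replacing $\psi(z_i)$ by $\psi(z_j)$ multiplies the volume by $|\lambda_i|$, so $|\lambda_i|\le1$. Hence $g(z_j)\le\sum_{i\in I}g(z_i)$. $\square$

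The right-hand side is the error of the Bayes-optimal single response. The basis is a barycentric spanner in the sense of Awerbuch and Kleinberg (2008).

**Example: Gaussian distribution.** Here $T(z)=(z,z^2)$. The rule returns the four responses whose points $(z,z^2,\log f(z))$ span the largest tetrahedron. By comparison, the four highest-scoring responses are all incorrect with probability tending to one in the reward-hacking phase.

### 3.2 Unknown Score Distribution

Since $F_c$ is arbitrary, $f$ cannot be estimated pointwise at any uniform rate, and it may not exist. Only the masses of regions can be estimated, and $\log W_\theta(A)$ is not linear in $\theta$. Our main theorem shows that these obstacles cost no additional responses.

**Theorem 1 (Label-free oracle inequality).** *For every $d\ge1$ there is a constant $C_d$ with the following property. Let $m\ge1$, $\alpha,\delta\in(0,1/2]$, and*

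$$N\ge C_d\,v\,\delta^{-(d+4)}\,m\log\frac{m}{\alpha\delta}.$$

*There is a label-free $(d+2)$-selector, depending only on $(\nu,T,\mathcal A,m,\alpha,\delta,N)$, such that every instance satisfying Assumption 1 has*

$$\mathrm{Err}\le\Lambda^{d+2}\left[(1+\delta)\,\varepsilon_m^{\,1-\delta}+\alpha\right].$$

We prove this in Appendices A.2–A.4. If correctness can be checked at some cost, checking at most $d+1$ members of the list produces a single response with the same error bound.

## 4 Scaling Law

Letting $\delta$ decrease slowly removes both the loss in the exponent and the tuning parameters.

**Corollary 1 (Oracle scaling without labels).** *Fix $\nu$, $T$ and $\mathcal A$. There are label-free $(d+2)$-selectors such that, as $N\to\infty$, uniformly over all instances with $\Lambda=1$,*

$$\mathrm{Err}\le(1+o(1))\inf_\rho\ \min_{n\le N/(\log N)^{2d+11}}(1-S_n^\rho)+3N^{-\sqrt{\log N}},$$

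*where $\rho$ ranges over the rankings allowed in Lemma 1. If $\mathcal Z=\mathbb R$ and $\mathcal A$ contains all intervals, then every fixed such instance also satisfies*

$$\limsup_{N\to\infty}\mathrm{Err}\le\operatorname*{ess\,inf}_P\frac{dW}{dP}.$$

See Appendix A.5. No rule that selects one response from the scores has error below this essential infimum, whatever its budget and its knowledge of the distributions.

**Example: Gaussian distribution.** Let the classes be $\mathcal N(\mu_c,\sigma_c^2)$ and $\mathcal N(\mu_w,\sigma_w^2)$, and let $\mathcal A$ consist of intervals and their complements. The likelihood-ratio ranking is then allowed, so four responses compete with the Bayes-optimal selector.

- If $\sigma_c>\sigma_w$, the upper tail with $P$-mass $1/m$ starts at $(1+o(1))\sigma_c\sqrt{2\log m}$ and has $W$-mass $m^{-\sigma_c^2/\sigma_w^2+o(1)}$. Thus $\mathrm{Err}\le N^{1-\sigma_c^2/\sigma_w^2+o(1)}$. This is the exponent that Yano et al. (2026) derive for BoN without the extreme value approximation.
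- If $\sigma_c<\sigma_w$, the error of BoN tends to $1$. Maximizing the likelihood ratio shows that the same four-response selector satisfies

$$\limsup_{N\to\infty}\mathrm{Err}\le\left[1+\frac{p}{1-p}\,\frac{\sigma_w}{\sigma_c}\exp\frac{(\mu_c-\mu_w)^2}{2(\sigma_w^2-\sigma_c^2)}\right]^{-1}.$$

## 5 Minimum List Size

For Gaussian incorrect scores, a shorter list suffices if we only require the error to vanish with the oracle's. The rule fits a parabola to the log-histogram of the scores at three fixed positions and finds the interval with the largest residual. Of these four positions, it selects the first and third or the second and fourth, according to the sign of the residual. A separate case handles nearly empty bins.

**Theorem 2 (Two responses for Gaussian scores).** *Let $\mathcal A$ be the class of intervals, $m\ge1$, $\alpha\in(0,1/2]$, and $N\ge C(m/\alpha)\log^2(m/\alpha)$, where $C$ is an absolute constant. There is a polynomial-time label-free $2$-selector such that, for every Gaussian $F_w$, every continuous $F_c$ and every $p$,*

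$$\mathrm{Err}\le17\,\varepsilon_m^{1/400}+\alpha .$$

Appendix A.6 gives the rule and its analysis. We have not optimized the exponent. The next result shows that neither theorem holds with a shorter list. We write $\mu_c,\mu_w$ for the class means.

**Theorem 3 (Lower bounds).** *Fix $\epsilon\in(0,1/2)$. The following statements hold for every sampling budget $N$.*

**(i) Identical scores, opposite phases.** *There are two instances with the same $P$, each with Gaussian $F_w$, continuous $F_c$, $p\le\epsilon$, $\mu_c>\mu_w$ and $\sup_nS_n\ge1-\epsilon$, such that $S_n\to0$ in one and $S_n\to1$ in the other. Every label-free $1$-selector has $\mathrm{Err}\ge1/2-\epsilon$ on one of them.*

**(ii) Two Gaussian classes.** *There is $m=m(\epsilon)$ such that every label-free $1$-selector has $\mathrm{Err}\ge1/2-\epsilon$ on some instance with both classes Gaussian, $\mu_c>\mu_w$ and $\max_{n\le m}S_n\ge1-\epsilon$.*

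**(iii) Exponential families.** *For every $d\ge1$ there is a $d$-parameter family on $\mathbb R$, independent of $\epsilon$, such that every label-free $(d+1)$-selector has*

$$\mathrm{Err}\ge\frac{e_\star^{29/32}}{2(d+2)}$$

*on some instance with $\Lambda=1$ and $0<e_\star:=\inf_n(1-S_n)\le\epsilon$. This instance comes from a finite set that does not depend on $N$.*

**(iv) Log-concave classes.** *There is $c=c(\epsilon)>0$ such that, for all large $m$, every label-free $k$-selector with $k\le c\log m$ has $\mathrm{Err}\ge1/2$ on some instance with both classes log-concave, $\mu_c>\mu_w$ and $\max_{n\le m}S_n\ge1-\epsilon$.*

The constructions are in Appendix A.7. By Lemma 1 and part (iii), Theorem 1 is false for $d+1$ responses whenever $\delta<3/32$, however large the budget. The value $1/2$ in parts (i) and (ii) is sharp as $\epsilon\to0$, because one can return a random member of the list in Theorem 2. Table 1 collects the results.

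*Table 1: Number of responses needed without labels.*

| Incorrect scores | Goal | List size |
|---|---|---|
| $d$-parameter exponential family | match the oracle's error | $d+2$, optimal in the worst family |
| Gaussian | error vanishes with the oracle's | exactly $2$ |
| Log-concave | error below $1/2$ when the oracle's is at most $\epsilon$ | $\Omega_\epsilon(\log m)$ |

## 6 Related Work

**Analysis of Best-of-N sampling.** Our model and question come from Yano et al. (2026). Dorner et al. (2025) express the accuracy of BoN and rejection sampling through the verifier's ROC curve, and Lemma 1 is an elementary variant of their comparison of the two methods. Khalaf et al. (2025) tune hedged selection using true rewards. Huang et al. (2025) analyze pessimistic selection in terms of reward-model error. Misra et al. (2026) construct an optimal pooling of scores from the conditional true reward. Our selectors use neither true rewards nor a bound on reward-model error.

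**Multiple submissions and label-free verification.** Di et al. (2025) obtain minimax regret bounds for $k$ submissions, with a term of order $k^{-1/2}$ governed by coverage and reward-model error. Our benchmark is instead the oracle's error on each instance, which a fixed list size attains. Lee et al. (2026) combine several verifiers without labels, whereas our results already apply to one. To our knowledge, no earlier label-free method matches tuned BoN with a list size independent of the budget.

**Unknown null distributions.** Our setting is the two-group model with an empirical null (Efron, 2004), and $dW/dP$ is the local false discovery rate. For $n$ tests with an unknown Gaussian null and arbitrary alternatives, Roquain and Verzelen (2022) show that their notion of mimicking the Benjamini–Hochberg oracle breaks down at about $n/\log n$ non-nulls. Theorem 1 shows that placing one non-null in a short list needs no sparsity. Returning a list to overcome non-identifiability is also the idea of list-decodable learning (Charikar et al., 2017). There the list grows as the inlier fraction shrinks, while ours does not depend on $p$.

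**Tools.** The maximum-volume argument goes back to Auerbach's lemma and is used by Awerbuch and Kleinberg (2008). Lemma 3 is a truncated form of the normalizations of Tyler (1987) and Forster (2002). The two-response rule uses the alternation argument of de la Vallée Poussin.

## 7 Conclusion

Reward scores do not always reveal which class wins the tail competition, so no label-free early stopping rule is uniformly competitive with tuned BoN. When incorrect scores follow an exponential family, a short list removes this obstacle. A list of $d+2$ responses attains the oracle's error, and in the Gaussian case two responses already succeed whenever the oracle's error vanishes.

**Limitations and Future Work.** The results are theoretical, and they compare a list with an oracle that returns one response. The overhead in Theorem 1 grows at least exponentially in $d$, and we make no running-time claim for that selector. Assumption 1 is substantive: the Gaussian fit is often rejected in the data of Yano et al. (2026), and a richer statistic $T$ lengthens the list. We do not know whether three responses can match the oracle's error in the Gaussian case. Selectors with practical constants remain to be developed and evaluated.

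## A Proofs

### A.1 Lemma 1

*Proof.* For $n=1$, take $A=\mathcal Z$. For $n\ge2$, condition on the second-largest value $t$ of $\rho$. The winner is then distributed as a response conditioned on $\{\rho>t\}$. Its error is at least $\varepsilon_m$ unless $P(\rho>t)<1/m$. The latter event requires two of $n$ independent uniform variables to lie below $1/m$, which has probability at most $n^2/(2m^2)$. $\square$

### A.2 Sampling Tools

Both $k$-selectors split the responses into $k+1$ batches of size $N_0=\lfloor N/(k+1)\rfloor$. Let $\hat P$ be the empirical score distribution of the first batch.

We use the relative approximation theorem (Li et al., 2001; Har-Peled and Sharir, 2011). Let $\mathcal B$ have VC dimension at most $v'$, let $\alpha,\beta,\gamma\in(0,1/2]$, and suppose

$$N_0\ge C\,\frac{v'\log(1/\beta)+\log(1/\alpha)}{\gamma^2\beta}\tag{1}$$

for a suitable absolute constant $C$. Then, with probability at least $1-\alpha$, all $B\in\mathcal B$ satisfy $|\hat P(B)-P(B)|\le\gamma\max\{P(B),\beta\}$.

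Apply this with $(\alpha/4,\beta/2,\gamma/2)$ and enlarge $C$. With probability at least $1-\alpha/4$,

$$e^{-\gamma}\le\frac{\hat P(B)}{P(B)}\le e^{\gamma}\quad\text{for all }B\in\mathcal B\text{ with }\max\{P(B),\hat P(B)\}\ge\beta.\tag{2}$$

From the first batch, the selector chooses regions $B_1,\dots,B_j\in\mathcal B$ with $j\le k$ and $\hat P(B_i)\ge\beta$. From the $i$-th remaining batch it returns the first response whose score lies in $B_i$, if there is one. Under (2), some region is missed with probability at most $ke^{-N_0\beta/2}$, which is at most $\alpha/4$ for our budgets. By independence, the error conditional on a first batch satisfying (2) is at most

$$\prod_{i\le j}\frac{W(B_i)}{P(B_i)}+\frac\alpha4 .\tag{3}$$

### A.3 Two Geometric Lemmas

The first lemma puts almost all feature vectors in the unit ball, while keeping many vectors on or outside the sphere in every direction.

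**Lemma 3 (Normalization).** *Let $\phi_1,\dots,\phi_{N_0}\in\mathbb R^D$ be nonzero, and let $s\ge1$ be an integer with $Ds<N_0$. There are a subspace $V$ of dimension $\ell\ge1$ and an isomorphism $M:V\to\mathbb R^\ell$ such that, with $u_i=M\phi_i$ for $\phi_i\in V$:*

*(a) all but at most $Ds$ indices have $\phi_i\in V$ and $|u_i|\le1$;*

*(b) for every unit vector $a$, at least $s/2$ indices have $\phi_i\in V$, $|u_i|\ge1$ and $|\langle a,u_i\rangle|\ge|u_i|/\sqrt{2D}$.*

*Proof.* Take $V$ of minimum dimension among the subspaces that miss at most $(D-\dim V)s$ vectors. The whole space qualifies and $\{0\}$ does not. Discard the vectors outside $V$ and identify $V$ with $\mathbb R^\ell$. By minimality, every subspace of codimension $j\ge1$ in $V$ misses at least $js+1$ remaining vectors. By compactness of the Grassmannians, there is $c>0$ such that at least $js+1$ vectors lie at distance at least $c$ from each such subspace.

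For invertible $M$, define

$$\Psi(M)=\sum_i\log^+|M\phi_i|-s\log|\det M| .$$

Let $\sigma_1\ge\dots\ge\sigma_\ell$ be the singular values of $M$. The span of the last $\ell-j$ right singular vectors has codimension $j$, so at least $js+1$ vectors have $|M\phi_i|\ge c\sigma_j$. Sorting the norms gives

$$\sum_i\log^+|M\phi_i|\ge\log^+(c\sigma_1)+s\sum_j\log^+(c\sigma_j).$$

Therefore $\Psi(M)\ge\log^+(c\sigma_1)+s\log^+(1/(c\sigma_\ell))+\ell s\log c$, and $\Psi$ has a minimizer $M$.

Perturb it to $(I+tH)M$ with $t\downarrow0$, and put $q_i=\langle u_i,Hu_i\rangle/|u_i|^2$. The one-sided derivative is nonnegative, that is,

$$\sum_{|u_i|>1}q_i+\sum_{|u_i|=1}\max\{q_i,0\}\ge s\operatorname{tr}H .$$

Taking $H=-I$ shows that at most $\ell s$ vectors have $|u_i|>1$, which proves (a). For $H=aa^\top-I/(2\ell)$, the trace is $1/2$ and each $q_i\le1$. Thus at least $s/2$ indices with $|u_i|\ge1$ have $q_i>0$, which proves (b). $\square$

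The second lemma extends Lemma 2 to approximately linear functions. Its loss is relative, so the parameter set need not be bounded.

**Lemma 4 (Approximate spanner).** *Let $K\subseteq\mathbb R^\ell$ be nonempty, let $\mathcal F$ be finite, and let $c,\gamma>0$. For $B\in\mathcal F$, let $e_B\in\mathbb R^\ell$ and $G_B:K\to[0,\infty)$. Assume that*

*(a) each map $\theta\mapsto G_B(\theta)+\langle\theta,e_B\rangle$ is $\gamma$-Lipschitz;*

*(b) $\max_B|\langle a,e_B\rangle|\ge c+\gamma$ for every unit vector $a$.*

*Put $G=\max_BG_B$. Then*

$$c|\theta-\theta'|\le\max\{G(\theta),G(\theta')\}\quad\text{for all }\theta,\theta'\in K,\tag{4}$$

*and there are $B_1,\dots,B_j\in\mathcal F$, with $j\le\ell+1$, such that*

$$\sum_{i\le j}G_{B_i}(\theta)\ge\Big(1-\frac{(\ell+2)\gamma}{c}\Big)G(\theta)\quad\text{for all }\theta\in K.$$

*Proof.* By (a) and (b), some $B$ has $|G_B(\theta)-G_B(\theta')|\ge c|\theta-\theta'|$. Nonnegativity gives (4). The functions extend continuously to the closure of $K$, so we may assume that $K$ is closed. By (4), the sublevel sets of $G$ are bounded. Hence $G$ has a minimizer $\theta_0$, and $|\theta-\theta_0|\le G(\theta)/c$ on $K$.

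Put $\psi_B=(G_B(\theta_0),e_B)\in\mathbb R^{\ell+1}$. Among these vectors, choose a maximum-volume basis $\psi_{B_1},\dots,\psi_{B_j}$ of their span. Every $\psi_B$ is a combination of the basis with coefficients in $[-1,1]$.

Fix $\theta\in K$ and put $\eta=\gamma G(\theta)/c$. The number $\tilde G_B=G_B(\theta_0)-\langle\theta-\theta_0,e_B\rangle$ is linear in $\psi_B$, and it is within $\eta$ of $G_B(\theta)$ by (a). Thus

$$G_B(\theta)\le\eta+\sum_{i\le j}|\tilde G_{B_i}|\le\sum_{i\le j}G_{B_i}(\theta)+(\ell+2)\eta .$$

Maximizing over $B$ proves the claim. $\square$

### A.4 Theorem 1

**Proof sketch.** We normalize the features with Lemma 3 and cut the unit ball into small pieces. On any subset of a piece, $\log W_\theta$ is approximately linear in $\theta$. On the cones outside the ball it need not be, so there we use an approximately linear bound obtained by comparing feasible parameters. Lemma 4 then chooses $d+2$ regions that work for every feasible parameter.

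*Proof.* Put $D=d+1$, $k=d+2$, and

$$\gamma=\frac{\delta}{10(D+2)^{3/2}},\quad c=\frac1{2\sqrt D},\quad J=\Big(\frac{2\sqrt D}{\gamma}+2\Big)^{D},\quad\beta=\frac{\gamma}{4DJm},\quad s=\Big\lfloor\frac{\gamma N_0}{Dm}\Big\rfloor .$$

For large $C_d$ we have $s\ge1$. Hence $s/(2J)\ge N_0\beta$ and $Ds/N_0\le\gamma/m$.

**Step 1: Candidate regions.** Apply Lemma 3 to the vectors $\phi(z_i)$ of the first batch. On $\mathcal Z_V=\{z:\phi(z)\in V\}$, put $u(z)=M\phi(z)$. All candidates will be subsets of $\mathcal Z_V$. We may therefore reparametrize and write $W_\theta(B)=\int_Be^{\langle\theta,u\rangle}d\nu$ with $\theta\in\mathbb R^\ell$.

A cubical grid partitions the closed unit ball into at most $J$ pieces $Q$ of diameter at most $\gamma$. A *candidate* is a set $B$ with $\hat P(B)\ge\beta$ that has one of the following forms:

- an *inner* set $A\cap\{z\in\mathcal Z_V:u(z)\in Q\}$, with $A\in\mathcal A$;
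- an *outer* set $\{z\in\mathcal Z_V:|u(z)|\ge1,\ u(z)/|u(z)|\in Q\}$.

In either case, let $e_B$ be a fixed point of $Q$.

Whatever $V$, $M$ and $Q$ are, the conditions on $\phi(z)$ are Boolean combinations of $O(D)$ polynomial inequalities of degree at most two. Thus all possible candidates, together with $\mathcal A$, lie in a fixed class $\mathcal B$ of VC dimension $O_d(v)$. Since $1/(\gamma^2\beta)=O_d(m\delta^{-(d+4)})$, the budget satisfies (1). We work on the event (2).

If a candidate has $\nu(B)=0$, then $W(B)=0$, and choosing that region proves the theorem by (3). Assume from now on that every candidate has $\nu(B)>0$.

**Step 2: Feasible parameters.** Define the data-dependent set

$$K=\{\theta\in\mathbb R^\ell:\ W_\theta(B)\le e^\gamma\hat P(B)\text{ for every candidate }B\}.$$

Since $W_{\theta^\star}\le P$, (2) gives $\theta^\star\in K$. (If $K$ is empty, which can happen only when (2) fails, the selector acts arbitrarily.) For $\theta\in K$, put

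$$G_B(\theta)=\begin{cases}\log\big(e^\gamma\hat P(B)/W_\theta(B)\big),&B\text{ inner},\\[3pt]\sup_{\theta'\in K}\big\{\langle\theta'-\theta,e_B\rangle-\gamma|\theta'-\theta|\big\},&B\text{ outer}.\end{cases}$$

Both expressions are nonnegative. We claim that

$$W_\theta(B)\le e^{\gamma-G_B(\theta)}\hat P(B).\tag{5}$$

For inner sets this is the definition. For an outer set, suppose that some $\theta'\in K$ gives a value $t>0$ in the supremum. Every $z\in B$ then satisfies $\langle\theta'-\theta,u(z)\rangle\ge|u(z)|\,t\ge t$. Therefore $W_\theta(B)\le e^{-t}W_{\theta'}(B)\le e^{\gamma-t}\hat P(B)$. Taking the supremum proves (5), the case $G_B(\theta)=0$ being immediate from $\theta\in K$. Since $W_\theta(B)>0$, (5) also shows that $G_B$ is finite.

Condition (a) of Lemma 4 holds for inner sets because $|u-e_B|\le\gamma$ on $B$. It holds for outer sets because $G_B(\theta)+\langle\theta,e_B\rangle$ is a supremum of $\gamma$-Lipschitz functions. In particular, every $G_B$ is $2$-Lipschitz.

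The outer candidates alone satisfy condition (b). Given a unit vector $a$, some piece $Q$ contains the directions of at least $s/(2J)\ge N_0\beta$ of the vectors in Lemma 3(b). Its outer set $B$ is a candidate, and $|\langle a,e_B\rangle|\ge1/\sqrt{2D}-\gamma\ge c+\gamma$.

**Step 3: Comparison with the oracle.** Let $A\in\mathcal A$ have $P(A)\ge1/m$. Remove the scores that are outside $\mathcal Z_V$ or have $|u|>1$, and then the pieces of $A$ with empirical mass below $\beta$. This removes empirical mass at most $Ds/N_0+J\beta\le2\gamma/m$. What remains is a disjoint union of inner candidates, with total empirical mass at least

$$(e^{-\gamma}-2\gamma)P(A)\ge e^{-4\gamma}P(A).$$

Their total $W_{\theta^\star}$-mass is at most $W(A)$. One of them therefore has $W_{\theta^\star}(B)/\hat P(B)\le e^{4\gamma}W(A)/P(A)$. Taking the infimum over $A$ gives

$$\sup_{B\text{ inner}}G_B(\theta^\star)\ge\log(1/\varepsilon_m)-3\gamma.\tag{6}$$

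**Step 4: A finite subfamily.** Put $L=2\log(6/\alpha)$. Let $K_L$ consist of the $\theta\in K$ with $G_B(\theta)\le L$ for all outer candidates $B$. By (4), applied to the outer candidates, $K_L$ is bounded. Choose a finite $\gamma$-net of it.

The function $U(\theta)=\min\{L,\sup_{B\text{ inner}}G_B(\theta)\}$ is $2$-Lipschitz. At each net point $\theta'$, choose an inner candidate with $G_B(\theta')\ge U(\theta')-\gamma$. Let $\mathcal F$ consist of these sets and all outer candidates. Then $\max_{B\in\mathcal F}G_B\ge U-5\gamma$ on $K_L$. On $K\setminus K_L$ this maximum exceeds $L$. By (6),

$$\max_{B\in\mathcal F}G_B(\theta^\star)\ge\min\{L,\log(1/\varepsilon_m)\}-8\gamma.\tag{7}$$

**Step 5: Selection.** Apply Lemma 4 to $\mathcal F$. It gives $j\le\ell+1\le d+2$ regions, determined by the scores alone, and $(\ell+2)\gamma/c\le\delta$. By Assumption 1, (2), (5) and (7),

$$\prod_{i\le j}\frac{W(B_i)}{P(B_i)}\le\Lambda^ke^{2k\gamma}\exp\Big(-\sum_{i\le j}G_{B_i}(\theta^\star)\Big)\le\Lambda^ke^{(2k+8)\gamma}\big(\varepsilon_m^{1-\delta}+e^{-L/2}\big).$$

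We have $e^{(2k+8)\gamma}\le e^{\delta/2}\le1+\delta$ and $(1+\delta)e^{-L/2}\le\alpha/4$. Adding the term $\alpha/4$ in (3) and the probability that (2) fails completes the proof. $\square$

### A.5 Corollary 1

*Proof.* Take $\delta=(\log N)^{-2}$, $\alpha=N^{-\sqrt{\log N}}$ and $m=N/(\log N)^{2d+10}$. The budget condition holds for large $N$. Since $\varepsilon^{1-\delta}\le\alpha^{-\delta}(\varepsilon+\alpha)$ and $\alpha^{-\delta}\to1$, Theorem 1 gives $\mathrm{Err}\le(1+o(1))\varepsilon_m+3\alpha$. Lemma 1 with $n\le m/\log N$ proves the first claim.

For the second, let $\varepsilon_\infty=\lim_m\varepsilon_m$. Then $W\ge\varepsilon_\infty P$ on all intervals, and hence on all Borel sets. Thus $\varepsilon_\infty\le\operatorname{ess\,inf}dW/dP$. $\square$

### A.6 Theorem 2

**Proof sketch.** A third divided difference annihilates the unknown Gaussian log-density. Its coefficients alternate in sign and the log-error gaps are nonnegative, so a large residual forces a large gap at one of two alternate positions. The remaining quadratic part is controlled by the same two positions.

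*Proof.* Put $J=\lceil C_0\log(m/\alpha)\rceil$ for a large absolute constant $C_0$, and $\beta=\alpha/(512mJ)$. The budget gives (2) for intervals with $\gamma=1/2$. On this event, $P$ and $\hat P$ agree within a factor of $2$ whenever either is at least $\beta$.

Rescale the scores affinely so that the $\lceil N_0/(16m)\rceil$-th smallest and largest scores of the first batch are $-1$ and $1$. Each of the tails $(-\infty,-1]$ and $[1,\infty)$ has empirical mass between $1/(16m)$ and $1/(8m)$. Partition $(-1,1)$ into $J$ equal bins.

**Case 1: Some bin $B^-$ has $\hat P(B^-)<\beta$.** Let $B^+$ be the bin of largest empirical mass, so that $P(B^+)\ge1/(4J)$. By symmetry, assume that $B^+$ lies to the left of $B^-$. Choose the regions $B^+$ and $[1,\infty)$.

If $W(B^+)\le4\beta$, then $W(B^+)/P(B^+)\le16J\beta\le\alpha/4$. Otherwise $W(B^+)>2W(B^-)$, because $W(B^-)\le2\beta$. Extend the grid to the whole line. The Gaussian masses of consecutive bins form a log-concave sequence, so their successive ratios from $B^-$ onward are at most $2^{-1/J}$. Therefore

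$$W([1,\infty))\le\frac{2\beta}{1-2^{-1/J}}\le4J\beta .$$

Since $P([1,\infty))\ge1/(32m)$, the error on this tail is at most $128mJ\beta=\alpha/4$. In both situations the product in (3) is at most $\alpha/4$.

**Case 2: Every bin has empirical mass at least $\beta$.** The candidates are the bins, together with the closed intervals inside a bin that have sample endpoints and empirical mass at least $\beta$. There are $O(N_0^2)$ of them, and all have positive length because $N_0\beta\ge2$.

*The rule.* Call $-1/2,0,1/2$ the nodes, and let $B_-,B_0,B_+$ be the bins containing them. For these three bins, let $z_B$ be the node. For every other candidate, let $z_B\in B$ be a point that is not a node. Put $h(B)=\log(2\hat P(B)/|B|)$, where $|B|$ is the length. Let $q$ be the quadratic that takes the values $h(B_-),h(B_0),h(B_+)$ at the nodes, and put $\Delta(B)=h(B)-q(z_B)$.

Let $R=\max_B|\Delta(B)|$, attained at a candidate $B^*$ other than the three node bins. The Lagrange polynomials of the nodes are $L_\pm(z)=2z^2\pm z$ and $L_0(z)=1-4z^2$. Give $B^*$ the coefficient $1$, and give $B_i$ the coefficient $-L_i(z_{B^*})$. These four coefficients have absolute value at most $3$. They are proportional to those of a third divided difference, so their signs alternate along the line.

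Choose the two regions whose coefficients have the sign of $\Delta(B^*)$, taking the positive sign if $R=0$. Their points $z',z''$ are the first and third, or the second and fourth, of the four points. Hence $|z'-z''|\ge1/2$, and one of them, say $z'$, is a node.

*Discretization error.* Put $g(B)=\log(2\hat P(B)/W(B))\ge0$ and $G=\max_Bg(B)$. Let $\Gamma$ be the sum of $g$ over the two chosen regions. Let $\omega$ be the quadratic log-density of $W$, and put $Q=q-\omega$. Let $\eta$ be the largest oscillation of $\omega$ or $Q$ on a bin. Then

$$\tilde g(B):=h(B)-\omega(z_B)=\Delta(B)+Q(z_B)\quad\text{satisfies}\quad|\tilde g(B)-g(B)|\le\eta .$$

On bins, $|h|\le\log(1/\beta)$. Thus $|Q|$ and $|\omega|$ are at most $G+\eta+\log(1/\beta)$ at the nodes. Since $\sum_i|L_i'|\le16$ on $[-1,1]$, we get $\eta\le32(G+\eta+\log(1/\beta))/J$. For large $C_0$ this implies

$$\eta\le(G+1)/20000.\tag{8}$$

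*The residual.* Interpolating $Q$ at the nodes gives

$$\Delta(B^*)=\tilde g(B^*)-\sum_iL_i(z_{B^*})\,\tilde g(B_i).$$

Use $\tilde g\le g+\eta$ on the two chosen regions and $\tilde g\ge-\eta$ on the other two. This yields $R\le3\Gamma+12\eta$.

*The quadratic part.* Put $\bar Q=Q+R+2\eta$. Every bin has $Q(z_B)\ge-R-\eta$, so $\bar Q\ge0$ on $[-1,1]$. Also, $g(B)\le\bar Q(z_B)\le g(B)+2R+3\eta$ for every candidate. Hence

$$S:=\bar Q(z')+\bar Q(z'')\le\Gamma+4R+6\eta\le13\Gamma+54\eta .$$

Write $\bar Q(z'+t)=a_0+a_1t+a_2t^2$. Nonnegativity at $t=\pm1/4$ gives $|a_1|\le4a_0+a_2/4$. With $\tau=|z''-z'|\ge1/2$, it follows that

$$\bar Q(z'')\ge(\tau-1/4)(a_2\tau-4a_0).$$

Thus $a_2\tau\le4S$, so $a_2\le8S$ and $|a_1|\le6S$. Since $|t|\le3/2$ on $[-1,1]$, we obtain

$$G\le\max_{[-1,1]}\bar Q\le28S\le364\Gamma+1512\eta .$$

By (8), $\Gamma\ge(G-1)/400$.

*The oracle.* Let $A$ be an interval with $P(A)\ge1/m$, so that $\hat P(A)\ge P(A)/2$. The two tails have empirical mass at most $P(A)/4$. The intersections of $A$ with bins that have empirical mass below $\beta$ contribute at most $J\beta\le P(A)/8$. Shrinking each remaining intersection to the hull of its sample points gives disjoint candidates inside $A$, with total empirical mass at least $P(A)/8$. One of them has $W(B)/\hat P(B)\le8W(A)/P(A)$. Hence $G\ge\log(1/(4\varepsilon_m))$.

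The product in (3) is therefore at most $16e^{-\Gamma}\le16(4e\,\varepsilon_m)^{1/400}\le17\varepsilon_m^{1/400}$. Adding the sampling errors in either case proves the theorem. $\square$

### A.7 Theorem 3

**Proof sketch.** Each construction gives several instances with the same, or almost the same, score distribution. A label-free selector behaves alike on all of them, but their correct responses occupy different regions.

*Proof of (i).* Let $\mu\downarrow0$ and $\sigma^2=1-\mu^3$. Let $w_1$ and $w_2$ be the densities of $\mathcal N(0,1)$ and $\mathcal N(\mu,\sigma^2)$. Give $P$ the density

$$f=Z^{-1}\big(\max\{w_1,w_2\}+\sqrt\mu\,w_1\mathbf 1_{[1,2]}\big),$$

where $Z$ normalizes. In instance $i$, let $W$ have density $w_i/Z$. Since $\int(1+|z|)|w_1-w_2|\,dz=O(\mu)$, we have $p=1-1/Z\to0$. For the same reason, $\mu_c$ converges to the mean of $w_1$ conditioned on $[1,2]$, so $\mu_c>\mu_w$ for small $\mu$.

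As $z\to\infty$, $w_2/w_1\to0$. Thus $S_n\to0$ in instance 1 and $S_n\to1$ in instance 2. With $z_*=\mu^{-2}$,

$$\log\frac{w_2(z)}{w_1(z)}=-\log\sigma+\frac1{2\mu}-\frac{\mu^3(z-z_*)^2}{2\sigma^2},$$

which tends to infinity uniformly on $[z_*-1,z_*+1]$. Gaussian tail decay gives $P(z>z_*+1)\ll P(z>z_*)\ll P(z>z_*-1)$. So BoN with $n=\lceil1/P(z>z_*)\rceil$ selects from this interval with probability tending to one. Hence $\sup_nS_n\to1$ in instance 1 as well.

At every score, the two conditional probabilities of correctness sum to at most $1+\sqrt\mu$. The same bound holds for the sum of the two accuracies of a label-free $1$-selector. $\square$

*Proof of (ii).* For $t\ge0$, consider the instances

$$(p,F_c,F_w)=\big(1-\epsilon,\ \mathcal N(0,1),\ \mathcal N(-t,4)\big)\quad\text{and}\quad\big(\epsilon,\ \mathcal N(t,4),\ \mathcal N(0,1)\big).$$

The first has $S_1=1-\epsilon$. In the second, $S_n$ is nondecreasing in $t$ and tends to $1$ when $t=0$. One value of $m$ therefore works for all $t$.

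At $t=0$, the score distributions coincide and the conditional probabilities of correctness sum to one. The two accuracies of a $1$-selector thus sum to at most one. For fixed $N$, they are continuous in $t$, because the joint laws of scores and labels are continuous in total variation. Take $t>0$ small. $\square$

*Proof of (iii).* Let $D=d+1$. Put $a_j=1/(4D)$ for $2\le j\le D$, and $a_1=1-\sum_{j\ge2}a_j\le7/8$. Choose distinct reals $H_0,\dots,H_D$ with $H_0=\sum_{j\ge1}a_jH_j$. Place disjoint unit intervals $I_0,\dots,I_D$ on the line in increasing order of $H_j$.

The family consists of the densities on their union whose logarithms take constant values $\omega_j$ on $I_j$, subject to $\omega_0=\sum_{j\ge1}a_j\omega_j$. This constraint defines a $D$-dimensional space containing the constants, so the family has $d$ parameters.

Let $L$ be large and put $b=L/(16D)$. Give $P$ the log-density

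$$h_j=\mathrm{const}-L^2H_j+b\,\mathbf 1\{j=0\}\quad\text{on }I_j.$$

In instance $i\in\{0,\dots,D\}$, give $W$ the log-density $h-g^{(i)}$. In terms of the coordinate vectors $\mathbf e_j$,

$$g^{(0)}=b\,\mathbf e_0,\qquad g^{(i)}=L\,\mathbf e_i+(b+a_iL)\,\mathbf e_0\quad(i\ge1).$$

Each $h-g^{(i)}$ satisfies the linear constraint, and $W\le P$.

BoN with $n=\lceil L^2/P(I_i)\rceil$ selects from $I_i$ except with probability $e^{-\Omega(L^2)}$. Thus $e_\star\le2e^{-b}$ in instance $0$ and $e_\star\le2e^{-L}$ in the others. Both bounds are below $\epsilon$ for large $L$. Also $e_\star>0$, since $dW/dP$ is bounded away from zero.

Consider a list with $n_j$ scores in $I_j$, where $\sum_jn_j\le D$. Its conditional error in instance $i$ is $\exp(-\sum_jn_jg^{(i)}_j)$. There are three cases.

- If $n_0=0$, the error in instance $0$ is $1$.
- If $n_0=1$, some $i\ge1$ has $n_i=0$. The error in that instance is $e^{-b-a_iL}\ge e^{-29L/32}$.
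- If $n_0\ge2$, at least two indices have $n_i=0$, including some $i\ge2$. The error in that instance is at least $e^{-D(b+a_iL)}=e^{-5L/16}$.

The selected scores have the same distribution in all instances. Taking expectations gives

$$\mathrm{Err}_0+e^{29L/32}\sum_{i\ge1}\mathrm{Err}_i\ge1 .$$

One of these $d+2$ terms is at least $1/(d+2)$, which proves the claim. $\square$

*Proof of (iv).* Let the score be $-t$, where $t\in(0,1]$ has density $f(t)=bt^{b-1}$ and $b$ is a large integer. For $j\ge2$, put $I_j=[4^{-j},4^{1-j}]$. In instance $j$, the density $w$ of $W$ equals $f$ outside $I_j$. On $I_j$, $\log w$ is the chord of $\log f$.

Then $w\le f$ and $w$ is log-concave. On $I_j$, the function $g=\log(f/w)$ is concave and $\log w$ is affine. Since $g\mapsto\log(e^g-1)$ is increasing and concave, $f-w=w(e^g-1)$ is log-concave too. Correct responses have $t\le1/4<\mathbb E t$, so $\mu_c>\mu_w$.

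On $I_j'=[\sqrt2\cdot4^{-j},\,2\sqrt2\cdot4^{-j}]$, evaluation at the endpoints and concavity give $g\ge0.15(b-1)$. BoN with $n=2^{(2j-1)b}$ selects from $I_j'$ except with probability at most $2^{-b/2}+\exp(-2^{b/2})$. Its error is therefore at most $\epsilon$ for a sufficiently large $b=b(\epsilon)$.

There are $J=\Omega(\log m/b)$ indices $j$ for which this $n$ is at most $m$. All these instances have the same $P$, and their correct responses lie in intervals with disjoint interiors. The success probabilities of a label-free $k$-selector on them sum to at most $k$. If $k\le J/2$, one of these probabilities is at most $1/2$. $\square$
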